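# Reconstruction of topologies for layered and locally balanced networks of dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract— The paper considers the exact detection of the links of a network of linear dynamical systems from its output spectrum. All nodes are measured and are driven by mutually uncorrelated noises with positive spectra. The network is required to have no pair of opposite links, and each undirected cycle of length at most seven must have as many links in one direction as in the other. Feedback loops, if any, must satisfy a small-gain condition. For every such network the spectrum determines the undirected topology, whatever cancellations occur, and semidefinite programming recovers it. The class contains all polytrees and all layered networks, however dense and with unknown layers. For layered networks the links are found in polynomial time, although finding an admissible orientation that fits the data is NP-hard.**

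## I. INTRODUCTION

Interconnections of simple dynamical units are used as models in Economics, Biology and Engineering, and their link structure often has to be inferred from passive observations. The best understood case is that of trees [1], [2]. In [3] it is proved that the Minimum Spanning Tree of a coherence distance is the topology of any rooted tree of linear systems, and in [4] this is extended to polytrees. These guarantees need neither delays nor generic parameters: they hold for every choice of the transfer functions.

Cycles, singled out in [4] as a main obstacle, endanger exactly this feature. Parallel paths can cancel, so that linked nodes look unrelated, and a common child can make unlinked nodes look linked.

The available techniques respond in different ways. Wiener filtering [5] applies to any topology, but it also joins the parents of a common child. Methods based on conditional independence [6] assume "faithfulness", that is, the absence of cancellations. The quantitative form of this assumption, which finite data require, is very restrictive on dense graphs [7]. The search for a sparsest representation [8] needs a weaker condition on the parameters, but it ranges over all orderings of the nodes. Other results use prior information such as minimum-phase dynamics [9], equal noise variances [10] or non-Gaussian noises [11].

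The closest work is [12], which asks for classes of graphs, as large as possible, on which exact reconstruction can be guaranteed. Its algorithm for triangle-free networks either certifies the topology or reports that links have been lost (see also [13]). Links can already be lost on a cycle of four nodes, and the search is combinatorial in the size of the neighborhoods.

In this paper we show that many cycles can be allowed with no loss of exactness, provided that the short ones are *balanced*, with equally many links in each direction. We assume that all nodes are measured, that the noises are uncorrelated with positive spectra, that no two links are opposite, that all cycles of length at most seven are balanced, and that any feedback has small gain. Under these assumptions every link is detected and no false link is added (Theorem 15). Such networks can have $\lfloor n^2/4\rfloor$ links on $n$ nodes, against $n-1$ for a polytree, and arbitrary cancellations along their many cycles of length four.

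The procedure uses the whole spectral matrix, and not only pairwise coherences. It does not fit a network to the data, which is NP-hard even for three layers (Theorem 16). Given bounds on conditioning and link strength, it needs only polynomial time and accuracy (Theorem 17).

*Notation:*

- $\mathrm i$: imaginary unit;
- $W^*$, $|W|$, $\rho(W)$: conjugate transpose, entrywise modulus and spectral radius of $W$;
- $W_y$: row $y$ of $W$;
- $b_k$: row $k$ of the identity matrix;
- $p(k)$: entry $k$ of the vector $p$;
- $R_x(\tau):=E[x(t+\tau)x^T(t)]$: autocovariance;
- $\Phi_x(z):=\sum_\tau R_x(\tau)z^{-\tau}$: power spectral density.

## II. PRELIMINARY NOTIONS

### A. Graph theory concepts

Graphs have $n\ge2$ nodes and no self-loops. We write $j\to k$ for a link from the parent $j$ to the child $k$.

*Definition 1 (Skeleton and kin graph):* The *skeleton* of a directed graph is its undirected version. Its *kin graph* [5] joins two distinct nodes if they are linked or have a common child.

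*Definition 2 (Locally balanced graph):* A cycle of the skeleton is *balanced* if, going once around it, as many links are traversed forward as backward. A directed graph is *locally balanced* if it has no pair of opposite links and every cycle of length at most seven is balanced.

In particular, such a graph has no triangles. The property is inherited by subgraphs.

*Definition 3 (Layered graph):* A directed graph is *layered* if there are integers $\ell(j)$ such that $j\to k$ implies $\ell(k)=\ell(j)+1$.

Every polytree is layered, since $\ell$ can be propagated from one node along the unique paths of the tree. Every layered graph is locally balanced. A locally balanced graph may also contain long bypasses and feedback loops. One example is a ring of eight or more layers, with arbitrary links from each layer to the next.

### B. Linear Dynamic Graphs

We use the model of [4].

*Definition 4 (Admissible LDG):* A Linear Dynamic Graph (LDG) is a system $x=H(z)x+e$. The matrix $H(z)$ has zero diagonal, and its entries are real-rational, possibly non-causal, with no poles on the unit circle. The noise $e$ is zero-mean and wide-sense stationary, with a rational diagonal spectrum. The associated graph has a link $j\to k$ when $H_{kj}(z)\not\equiv0$. The LDG is *admissible* if

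1. $\Phi_e(e^{\mathrm i\omega})$ is positive definite for all $\omega$;
2. its graph is locally balanced;
3. $\rho(|H(e^{\mathrm i\omega})|)<1$ for all $\omega$.

Condition 1 is the topological detectability of [4]. Condition 3 is the small-gain condition. Without directed cycles $|H|$ is nilpotent, so the gains are then unrestricted.

It is convenient to work at one frequency.

*Definition 5 (Admissible pair):* Let $H$ be a complex matrix with zero diagonal, and let $D=\mathrm{diag}(d_1,\dots,d_n)$ with all $d_j>0$. The pair $(H,D)$ is *admissible* if the graph of the nonzero entries of $H$ is locally balanced and $\rho(|H|)<1$. The pair *realizes* the matrix

$$K=(I-H)^*D(I-H).\tag{1}$$

We denote row $c$ of $I-H$ by $r_c$.

At each frequency an admissible LDG gives the admissible pair $(H(e^{\mathrm i\omega}),\Phi_e(e^{\mathrm i\omega})^{-1})$, which realizes $K=\Phi_x(e^{\mathrm i\omega})^{-1}$.

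## III. PROBLEM FORMULATION

The spectrum $\Phi_x$ of an admissible LDG is given. Find the skeleton of its graph, with no further information on layers, degrees, transfer functions or noise spectra.

## IV. PRELIMINARY RESULTS

Throughout this section, $(H,D)$ is an admissible pair that has graph $G$ and realizes $K$.

### A. The inverse spectrum

The first lemma is essentially contained in [5] and [12].

*Lemma 6:* If $j\ne k$ are not joined in the kin graph, then $K_{jk}=0$. If $y\to c$, then $K_{yc}=-d_c\overline{H_{cy}}\neq0$. Moreover,

$$K_y=d_yr_y+\sum_{c:\,y\to c}K_{yc}\,r_c.\tag{2}$$

*Proof:* By (1), $K_{jk}=\sum_l\overline{r_l(j)}\,d_l\,r_l(k)$. The row $r_l$ is supported on $l$ and its parents, which gives the first claim. If $y\to c$, only $l=c$ contributes to $K_{yc}$, because there are no opposite links and no triangles. Identity (2) is then row $y$ of (1). ∎

*Definition 7 (Envelope):* An *envelope* of $G$ is an undirected graph $\Gamma$ that contains the skeleton and is contained in the kin graph.

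By Lemma 6, the graph $\Gamma(K)$ of the nonzero off-diagonal entries of $K$ is an envelope. We fix an arbitrary envelope $\Gamma$. Let $N(y)$ be the set of neighbors of $y$ in $\Gamma$, let $N[y]:=N(y)\cup\{y\}$, and let $V_y$ be the set of nodes within distance two of $y$ in $\Gamma$.

### B. Flat phases and local inner products

*Definition 8 (Flat phase):* A *flat phase* assigns real numbers $\theta(j,k)=-\theta(k,j)$ to the ordered pairs of nodes adjacent in $\Gamma$, with zero sum along every closed walk of length at most four.

A flat phase extends uniquely to the pairs within distance two in such a way that $\theta(j,j)=0$ and

$$\theta(j,k)=\theta(j,l)+\theta(l,k)\qquad\text{whenever }j,k\in N[l].\tag{3}$$

Indeed, two choices of $l$ form a closed walk of length at most four.

For $j,k$ adjacent in $\Gamma$, define $h(j,k):=1$ if $j\to k$, $h(j,k):=-1$ if $k\to j$, and $h(j,k):=0$ otherwise.

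*Lemma 9:* The function $h$ is a flat phase.

*Proof:* Take a closed walk of $\Gamma$ with at most four steps. If no step is a link, the sum of $h$ is zero. Otherwise at most three steps are not links. Replace each of them by a detour $j\to c\leftarrow k$ through a common child. The sum is unchanged, and we obtain a closed walk of the skeleton of length at most seven.

Splitting this walk at repeated nodes decomposes it into cycles of length at most seven and links traversed back and forth. Each part has zero sum. ∎

We call $h(y,k)$ the *height* of $k\in V_y$ relative to $y$. The children of $y$ have height $1$, its parents have height $-1$, and the other nodes of $N[y]$ have height $0$.

The function $h$ is unknown, but the space of flat phases depends only on $\Gamma$. We therefore average over the whole space. It is defined by equations with integer coefficients, so it has an integer-valued basis $\theta_1,\dots,\theta_m$. Let

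$$\theta:=\tau_1\theta_1+\dots+\tau_m\theta_m,$$

where the $\tau_l$ are independent and uniform on $[0,2\pi)$. Adding a fixed flat phase translates the $\tau_l$, so it does not change the law of $\theta$ modulo $2\pi$.

For a matrix $W$, put $W^\theta_{jk}:=W_{jk}e^{-\mathrm i\theta(j,k)}$ if $j,k$ are within distance two, and $W^\theta_{jk}:=0$ otherwise. From (1) and (3),

$$K^\theta=(I-H^\theta)^*D(I-H^\theta).\tag{4}$$

Since $|H^\theta|=|H|$, this matrix is positive definite. Such changes of phase are familiar from magnetic Laplacians [14], and the expansion over walks used below is in the spirit of [15].

*Definition 10 (Local inner product):* For a node $y$ and $j,k\in V_y$, let

$$\Psi^y_{jk}:=E\left[e^{-\mathrm i\theta(y,j)}\,\big((K^\theta)^{-1}\big)_{jk}\,e^{\mathrm i\theta(y,k)}\right].\tag{5}$$

For row vectors supported on $V_y$, define $\langle p,q\rangle:=p\,\Psi^yq^*$ and $\|p\|^2:=\langle p,p\rangle$.

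The matrix $\Psi^y$ is an average of positive definite matrices, and it is computed from $K$ and $\Gamma$ alone.

*Lemma 11:* Let $c\in N[y]$, and let $p$ be supported on nodes of $V_y$ whose height is at most that of $c$. Then

$$\langle p,r_c\rangle=p(c)/d_c.\tag{6}$$

In particular,

$$\langle r_{c'},r_c\rangle=\delta_{cc'}/d_c\qquad\text{for }c,c'\in N[y].\tag{7}$$

If $G$ is layered, the same holds with $\Psi^y$ replaced by the restriction of $K^{-1}$ to $V_y$.

*Proof:* Let $k\in V_y$ satisfy $h(y,k)\le h(y,c)$. For $j$ in the support of $r_c$, (3) gives $\theta(y,j)=\theta(y,c)+\theta(c,j)$. Hence

$$\langle r_c,b_k\rangle=E\left[e^{\mathrm i(\theta(y,k)-\theta(y,c))}\big((I-H^\theta)(K^\theta)^{-1}\big)_{ck}\right].$$

By (4), the matrix in this expression is $D^{-1}\sum_{l\ge0}((H^\theta)^l)^*$. Expanding the powers gives

$$\langle r_c,b_k\rangle=\frac1{d_c}\sum_P\overline{w(P)}\;E\big[e^{-\mathrm i\varphi_P(\theta)}\big],\qquad \varphi_P(\theta):=\theta(y,c)+\theta(P)-\theta(y,k).$$

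Here $P$ ranges over the directed walks from $c$ to $k$, $w(P)$ is the product of the entries of $H$ along $P$, and $\theta(P)$ is the sum of $\theta$ along $P$. The series converges absolutely because $\rho(|H|)<1$.

If $P$ has length $l\ge1$, then $\varphi_P(h)=h(y,c)+l-h(y,k)>0$. By Lemma 9, replacing $\theta$ with $\theta+th$ leaves $E[e^{-\mathrm i\varphi_P(\theta)}]$ unchanged for every real $t$. The same replacement multiplies it by $e^{-\mathrm it\varphi_P(h)}$, so this expectation is zero.

Only the walk of length zero remains, and $\langle r_c,b_k\rangle=\delta_{ck}/d_c$. This proves (6).

For (7), assume by symmetry that $c'$ is not higher than $c$. The parents of $c'$ are strictly lower than $c'$, so (6) applies and $r_{c'}(c)=\delta_{cc'}$.

If $G$ is layered, then $h(y,k)=\ell(k)-\ell(y)$. There is then no directed walk of positive length from $c$ to $k$, and the same computation works with $\theta=0$. ∎

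### C. A semidefinite test for the children of a node

Fix a node $y$. We list equations satisfied by the terms of the decomposition (2). The unknowns are a row vector $q_c$ supported on $N[c]$ for each $c\in N[y]$, and a scalar $\zeta_a$ for each $a\in N(y)$. The vector $q_c$ stands for the contribution of $c$ to (2), and $\zeta_a$ indicates that $a$ is not linked to $y$.

For all $a,c,c'\in N(y)$ we require

$$|\zeta_a|^2=\bar\zeta_a,\qquad \bar\zeta_a\,q_y(a)=0,\tag{8a}$$

$$\bar\zeta_a\Big(K_y-\sum_{l\in N[y]}q_l\Big)=0,\tag{8b}$$

$$(1-\bar\zeta_a)\,q_c(a)=0\qquad\text{if }a\ne c,\tag{8c}$$

$$\langle q_c,b_k\rangle=0\qquad\text{for }k\in N[y]\setminus\{c\},\tag{8d}$$

$$\bar\zeta_a\langle q_c,b_k\rangle=0\qquad\text{for }k\in N[a],\text{ except when }k=c\ne a,\tag{8e}$$

$$\langle q_c,q_{c'}\rangle=\delta_{cc'}\langle q_c,K_y\rangle.\tag{8f}$$

Stack the constant $\xi_0=1$ and all scalar unknowns in a column $\xi$, which has at most $2n^2$ entries. Each equation in (8) is linear in $\xi\xi^*$. We replace $\xi\xi^*$ by a positive semidefinite matrix. This is the standard moment relaxation [16], and its use to turn a uniqueness proof into an algorithm follows the method surveyed in [17].

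*Definition 12 (Score):* A Hermitian matrix $X$ is *feasible at* $y$ if $X\succeq0$, $X_{00}=1$, and (8) holds with $X$ in place of $\xi\xi^*$. For an expression $f$ that is linear in $\xi\xi^*$, let $\mathcal L[f]$ be its value at $X$. The *score* of $c\in N(y)$ is

$$s(y,c):=\sup_{X\text{ feasible at }y}\ \mathrm{Re}\Big(\overline{K_{yc}}\;\mathcal L\big[\langle q_c,b_c\rangle\big]\Big).\tag{9}$$

This is the value of a semidefinite program whose data depend only on $K$ and $\Gamma$.

*Proposition 13:* The program is feasible. If $y\to c$, then $s(y,c)\ge|K_{yc}|^2/d_c>0$.

*Proof:* Set $q_y=d_yr_y$. Set $q_c=K_{yc}r_c$ for the children $c$ of $y$, and $q_c=0$ for the other nodes of $N(y)$. Set $\zeta_a=1$ if $a$ has height zero, and $\zeta_a=0$ otherwise. We verify (8).

- Equation (8a) holds because $r_y$ is supported on $y$ and its parents.
- Equation (8b) follows from (2).
- In (8c), $q_c(a)\ne0$ means that $a$ is a parent of a child of $y$, so $\zeta_a=1$.
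- Equation (8d) follows from (6), since all nodes of $N[y]$ have height at most one.
- In (8e), if $\zeta_a=1$, then $q_a=0$ and all nodes of $N[a]$ have height at most one, so (6) applies again.
- Equation (8f) follows from (2) and (7).

Thus $X=\xi\xi^*$ is feasible. For a child $c$ it gives $\langle q_c,b_c\rangle=K_{yc}/d_c$. ∎

The key fact is that no feasible matrix, of any rank, can make an unlinked node look like a child.

*Proposition 14:* If $c\in N(y)$ is not linked to $y$, then $\mathcal L[\langle q_c,b_c\rangle]=0$ for every feasible $X$. Hence $s(y,c)=0$.

*Proof:* Split $N(y)$ into $N_-$, $N_0$ and $N_+$ according to height, so that $c\in N_0$. Define the following vectors, which are linear in the unknowns:

$$u:=\sum_{a\in N_+}\zeta_aK_{ya}r_a,\qquad v:=\sum_{l\in N_0}q_l.$$

We show that $\mathcal L[\|u\|^2]$, $\mathcal L[\langle v,u\rangle]$ and $\mathcal L[\|v\|^2]$ are equal.

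First, (7) and (8a) give

$$\mathcal L[\|u\|^2]=\sum_{a\in N_+}\frac{|K_{ya}|^2}{d_a}\,\mathcal L[\bar\zeta_a].\tag{10}$$

Second, fix $a\in N_+$ and take the inner product of (8b) with $r_a$. By (2) and (7),

$$\sum_{l\in N[y]}\mathcal L\big[\bar\zeta_a\langle q_l,r_a\rangle\big]=\frac{K_{ya}}{d_a}\,\mathcal L[\bar\zeta_a].$$

Every term with $l\notin N_0$ vanishes:

- For $l=y$, (6) gives $\langle q_y,r_a\rangle=q_y(a)/d_a$, and (8a) applies.
- For $l\in N_-$, the vector $q_l$ is supported on heights at most zero, so $\langle q_l,r_a\rangle=0$ by (6).
- For $l\in N_+$, the row $r_a$ is supported on $a$ and on nodes of $N[a]$ of height zero. The exception in (8e) therefore does not occur, and (8e) applies.

The left side thus equals $\mathcal L[\bar\zeta_a\langle v,r_a\rangle]$. Multiplying by $\overline{K_{ya}}$, summing over $a\in N_+$ and using (10), we find

$$\mathcal L[\langle v,u\rangle]=\mathcal L[\|u\|^2].\tag{11}$$

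Third, (8f) and (2) give

$$\mathcal L[\|v\|^2]=\mathcal L[\langle v,K_y\rangle]=d_y\,\mathcal L[\langle v,r_y\rangle]+\sum_{a\in N_+}\overline{K_{ya}}\;\mathcal L[\langle v,r_a\rangle].$$

The first term on the right vanishes by (8d), because $r_y$ is supported on $\{y\}\cup N_-$. The vector $v$ is supported on heights at most one, so $\langle v,r_a\rangle=v(a)/d_a$ by (6). By (8c), $\mathcal L[v(a)]=\mathcal L[\bar\zeta_av(a)]$. Therefore

$$\mathcal L[\|v\|^2]=\mathcal L[\langle v,u\rangle].\tag{12}$$

Equations (11) and (12) imply $\mathcal L[\|v-u\|^2]=0$.

Finally, $\langle u,b_c\rangle=0$ by (6), and $\mathcal L[\langle v,b_c\rangle]=\mathcal L[\langle q_c,b_c\rangle]$ by (8d). Since $X\succeq0$ and $X_{00}=1$, the Cauchy–Schwarz inequality gives

$$\big|\mathcal L[\langle v-u,b_c\rangle]\big|^2\le\mathcal L\big[|\langle v-u,b_c\rangle|^2\big]\le\|b_c\|^2\,\mathcal L[\|v-u\|^2].\tag{13}$$

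The right side is zero, which proves the claim. ∎

Both propositions use only the positive definiteness of $\Psi^y$ and the identities (6) and (7). For a network known to be layered, the averaging in (5) can therefore be omitted.

## V. MAIN RESULT

Given $K=\Phi_x(e^{\mathrm i\omega})^{-1}$, the reconstruction has three steps.

1. Form the graph $\Gamma=\Gamma(K)$.
2. Compute the matrices (5) and the scores (9).
3. Keep the edge $\{y,c\}$ of $\Gamma$ if and only if $s(y,c)>0$ or $s(c,y)>0$.

*Theorem 15 (Topology reconstruction for admissible LDGs):* If $K$ is realized by an admissible pair, the procedure returns the skeleton of that pair. For every admissible LDG, it returns the skeleton of the LDG at all but finitely many frequencies $\omega\in(-\pi,\pi]$, and a subgraph of it at the remaining ones. In particular, two admissible LDGs with the same output spectrum have the same skeleton.

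*Proof:* By Lemma 6, $\Gamma(K)$ is an envelope, so it contains every link. A link $y\to c$ is kept by Proposition 13. An edge of $\Gamma(K)$ that is not a link is discarded by Proposition 14, applied at both endpoints.

For an LDG, the pair at frequency $\omega$ has exactly the links whose transfer functions do not vanish at $e^{\mathrm i\omega}$. A nonzero rational function has finitely many zeros, which gives the second claim. The last claim holds because the procedure depends only on the spectrum. ∎

As for polytrees, the orientation is in general not unique. One might still try to obtain the skeleton by computing any one admissible network that fits the data. The next theorem shows that this is intractable unless P = NP.

*Theorem 16 (Hardness of orientation):* The following task is NP-hard. Given a rational matrix $K$ realized by a layered pair with three layers, return the directed graph of some admissible pair that realizes $K$.

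*Proof:* We use the NP-complete problem Exact Cover by 3-Sets [18]. Given distinct triples $S_1,\dots,S_p\subseteq\{1,\dots,\nu\}$, it asks whether some of them partition $\{1,\dots,\nu\}$.

For each $j$, put $\sigma=2j$. Take the three vectors of $\mathbb Z^\nu$ supported on $S_j$ whose entries there are the cyclic shifts of $(-\sigma,\ \sigma+1,\ \sigma(\sigma+1))$. These three vectors are mutually orthogonal.

Vectors from different intersecting triples are never orthogonal. This is clear if the triples share one element. If they share two, orthogonality would force the sets of ratios $\{\sigma,\ \sigma+1,\ (\sigma+1)/\sigma\}$ to meet for two different even values of $\sigma$, which is impossible. Hence the resulting vectors $v_1,\dots,v_{3p}$ include $\nu$ mutually orthogonal ones exactly when an exact cover exists.

The network has a set $M$ of $2\nu$ middle nodes, and outer nodes $t=0,\dots,3p$. Define the columns $k_t:=(v_t,-v_t)$ for $t\ge1$, and $k_0:=(p+1)(1,\dots,1)$. Let $\Pi$ be the orthogonal projector onto the vectors of the form $(v,-v)$. In this proof all norms are Euclidean. Define the symmetric matrix $K$ by

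$$K_{Mt}=k_t,\qquad K_{00}=1,\qquad K_{tt}=2\|k_t\|^2\ \ (t\ge1),\qquad K_{tt'}=0\ \ (t\ne t'),$$

$$K_{MM}=I-\tfrac12\Pi+\sum_{t\ge0}k_tk_t^T/K_{tt}.$$

Every off-diagonal entry of $K_{MM}$ is at least $(p+1)^2-3p/2-1/4$, and so is positive.

Suppose that an exact cover exists, and let $S$ index its $\nu$ orthogonal vectors. Then $\sum_{t\in S}k_tk_t^T/K_{tt}=\Pi/2$. For $j\in M$ put $d_j=1$, and put

- $H_{jt}=-k_t(j)$ and $d_t=\|k_t\|^2$ for $t\in S$;
- $H_{tj}=-k_t(j)/K_{tt}$ and $d_t=K_{tt}$ for the outer nodes $t\notin S$.

Substitution in (1) shows that this pair, which has three layers, realizes $K$.

Now consider any admissible pair that realizes this $K$. By Theorem 15 it has the same skeleton. Any two middle nodes are thus unlinked, although they are adjacent in $\Gamma(K)$. Apply Lemma 9 to the triangles formed by an outer node and two of its neighbors. It shows that each outer node has only outgoing links or only incoming links.

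Let $S'$ be the set of outer nodes of the first kind. For the other outer nodes $d_t=K_{tt}$, so (1) gives $K_{MM}=D_{MM}+\sum_{t\notin S'}k_tk_t^T/K_{tt}$. Therefore

$$\sum_{t\in S'}k_tk_t^T/K_{tt}-\tfrac12\Pi=D_{MM}-I.$$

The left side annihilates $(w,w)$ whenever the entries of $w$ sum to zero. Choosing such a $w$ with no zero entry gives $D_{MM}=I$. Applying the identity to $(1,\dots,1)$ then gives $0\notin S'$.

Thus the orthogonal projectors onto the $k_t$, $t\in S'$, sum to $\Pi$. Taking traces gives $|S'|=\nu$. Taking traces of the squares shows that these vectors are mutually orthogonal.

A polynomial-time algorithm for the task would therefore decide Exact Cover. It suffices to run it for its time bound and test whether the outer sources of its output index $\nu$ mutually orthogonal vectors $v_t$. ∎

## VI. NUMERICAL IMPLEMENTATION AND EXAMPLES

### A. Inexact spectra and running time

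A *rephasing* of $(H,D)$ multiplies the gain of each link $j\to k$ by $e^{\mathrm i\phi(j,k)}$, where $\phi$ is antisymmetric and sums to zero around each 4-cycle of the skeleton. Every pair $(H^\theta,D)$ is a rephasing.

*Theorem 17:* There is an absolute constant $C$ with the following property. Let an admissible pair realize $K$. Suppose that numbers $\kappa\ge1\ge\gamma>0$ are given, with $|K_{jk}|\ge\gamma$ on every link. Suppose also that a Hermitian matrix $\hat\Phi$ is given with

$$\|\hat\Phi-K^{-1}\|\le\varepsilon:=\big(\gamma/(n\kappa)\big)^C$$

in operator norm.

1. If the pair is layered and $\kappa^{-1}I\preceq K\preceq\kappa I$, the skeleton can be computed deterministically in time polynomial in the input length and $\log(\kappa/\gamma)$.
2. If the matrices realized by all rephasings lie between $\kappa^{-1}I$ and $\kappa I$, the skeleton can be computed with probability at least $1-\delta$, in time polynomial in the input length, $\kappa/\gamma$ and $\log(1/\delta)$.

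*Proof:* Write $Q$ for a power of $n\kappa$ with an absolute exponent, which may change from one occurrence to the next and does not depend on $C$. Take $C$ large.

The matrix $\hat K:=\hat\Phi^{-1}$ is within $2\kappa^2\varepsilon<\gamma/2$ of $K$. By Lemma 6, the pairs with $|\hat K_{jk}|>\gamma/2$ form an envelope $\Gamma$.

In case 1 we use $\hat\Phi$ as the estimate of the inner product. In case 2 we compute an integer basis of the flat phases by Gaussian elimination, and replace (5) with an empirical average in which $\hat K$ takes the place of $K$. For each $\theta$, the matrix $(\hat K^\theta)^{-1}$ is within $Q\varepsilon$ of $(K^\theta)^{-1}$, whose norm is at most $\kappa$. By Hoeffding's inequality, $O(\kappa^2\varepsilon^{-2}\log(n/\delta))$ draws give all entries of all $\Psi^y$ within $Q\varepsilon$, with probability at least $1-\delta$. In both cases the coefficients of (8) and (9) are then known within $Q\varepsilon$.

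We next bound the true parameters. From (1), $d_c\le K_{cc}\le\kappa$. Lemma 11 with $y=c$ gives $1/d_c=\|r_c\|^2=\langle b_c,r_c\rangle$. The Cauchy–Schwarz inequality then gives $1/d_c\le\|b_c\|^2\le\kappa$. By Lemma 6 the entries of $r_c$ have modulus at most $\kappa^2$. Hence the matrix $X_0$ constructed in Proposition 13 has trace at most $R:=2n^2\kappa^6$. It satisfies the estimated equations within a known tolerance $\eta=Q\varepsilon$.

Maximize the estimated objective over the matrices $X\succeq0$ with $X_{00}=1$ and $\mathrm{tr}\,X\le2R$ that satisfy the estimated equations within $2\eta$. If $y\to c$, the matrix $X_0$ shows that the maximum is at least $\gamma^2/\kappa-Q\varepsilon$.

Every such $X$ satisfies the exact equations (8) within $Q\varepsilon$. Each identity in the proof of Proposition 14 is a linear combination of at most $Q$ scalar equations, with coefficients bounded by $Q$. Hence (11) and (12) hold within $Q\varepsilon$, and $\mathcal L[\|v-u\|^2]\le Q\varepsilon$. By (13), the maximum for an unlinked pair is at most $Q\sqrt\varepsilon$. For $C$ large, the threshold $\gamma^2/(2\kappa)$ separates the two cases with margin $\gamma^2/(4\kappa)$.

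The feasible set is bounded. Within the affine space $X_{00}=1$ it contains a ball of radius $\varepsilon/Q$, centered at a convex combination of $X_0$ and $I$. The ellipsoid method [19] maximizes a linear function over such a set to accuracy $\varepsilon$ in time polynomial in the size of the data and $\log(Q/\varepsilon)$. At most $n^2$ programs are solved. ∎

For a rational matrix $K$ realized by a layered pair, $\log(\kappa/\gamma)$ can be taken polynomial in the length of $K$. The skeleton is thus computable in polynomial time on the very inputs of Theorem 16. No bound on the degrees is needed, and no lower bound is imposed on the entries of $K$ created by common children.

*Corollary 18:* Let $x$ be the Gaussian output of an admissible LDG, with a known bound $\sum_\tau(1+|\tau|)\|R_x(\tau)\|\le\Lambda$. Suppose that, at a known frequency where no link vanishes, its pair satisfies the bounds in $\gamma$ and $\kappa$ of either case of Theorem 17. Then one record of length polynomial in $n$, $\kappa/\gamma$, $\Lambda$ and $1/\delta$ suffices to recover the skeleton with probability at least $1-2\delta$.

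*Proof:* Let $\hat\Phi$ be the average of the periodograms of $J$ consecutive blocks of length $m$. Its bias has norm at most $\Lambda/m$.

The covariance matrix of the whole record has norm at most $\Lambda$. For any two nodes, the same bound therefore holds for the $J\times J$ covariance and pseudo-covariance matrices of their normalized block Fourier coefficients. By the Gaussian fourth-moment formula and the Cauchy–Schwarz inequality, each entry of $\hat\Phi$ has variance at most $2\Lambda^2/J$.

Take $m\ge2\Lambda/\varepsilon$ and $J\ge8n^2\Lambda^2/(\varepsilon^2\delta)$. By Markov's inequality the error is at most $\varepsilon$ with probability at least $1-\delta$, and Theorem 17 applies. ∎

### B. Examples

The following examples are exact calculations with constant gains and white noises. Noise variances equal one unless stated otherwise.

*Example 19 (A link with zero coherence):* Consider the layered network

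$$x_1=e_1,\quad x_2=x_1+e_2,\quad x_3=x_1+e_3,\quad x_4=x_2-2x_3+e_4.$$

The linked signals $x_2$ and $x_4$ are uncorrelated. Any method that deletes a link upon finding a separating set therefore loses $\{2,4\}$. On the other hand $K_{23}=-2$, so Wiener filtering adds the false link $\{2,3\}$. Propositions 13 and 14 give $s(2,4)\ge1$ and $s(2,3)=s(3,2)=0$.

The remaining examples concern the hypotheses. Triangles can make the skeleton ambiguous [12]. So can opposite links: the real gains $H_{12}=-H_{21}=g$ give $K=(1+g^2)I$, which is also realized with no links.

*Example 20 (Even cycle lengths do not replace balance):* Let $g=(\sqrt5-1)/2$, so that $g^2+g=1$. Let $w_1$ and $w_3$ be uncorrelated with unit variance, and let

$$w_2=g(w_1+w_3)+e_2,\qquad w_j=g(w_{j-1}-w_{j-3})+e_j\quad(4\le j\le8),$$

with noise variances $1-2g^2>0$. By induction, any three consecutive variables have unit variances, covariance $g$ between neighbors, and covariance $0$ between the first and the third. The sequence is therefore a stationary autoregression in the index $j$. Its covariance is Toeplitz, and so it is invariant under $j\mapsto9-j$.

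Add a source $x_0$ and put $x_j=w_j+\mu_jx_0$, with $\mu=(0,-g,0,1,1,0,-g,0)$. The $x_j$ satisfy the equations above with additional terms in $x_0$, whose coefficients are $(0,-g,0,1,0,-g,0,1)$. This network is bipartite, has no directed cycles, and links node $0$ to $2,4,6,8$.

Since $\mu_j=\mu_{9-j}$, the network relabeled by $j\mapsto9-j$, with node $0$ fixed, has the same spectrum. It links node $0$ to $1,3,5,7$. The cycle formed by $3\to4\to5\to6$ and $3\to6$ is unbalanced.

*Example 21 (The gain threshold is sharp):* For $0<g<1$, let $x_0=e_0$ and

$$x_1=gx_8+x_0+e_1,\qquad x_j=gx_{j-1}+e_j\quad(2\le j\le8).$$

This LDG is admissible, with $\rho(|H|)=g$. The same signals satisfy

$$x_8=g^{-1}(x_1-x_0-e_1),\qquad x_{j-1}=g^{-1}(x_j-e_j)\quad(2\le j\le8).$$

This second LDG is locally balanced, has $\rho(|H|)=1/g$, and links node $0$ to $8$ instead of $1$. Letting $g$ approach one shows that the constant $1$ in the small-gain condition cannot be increased.

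No such claim is made for the cycle length seven, whose value matters only in Lemma 9. We do not know whether it is enough to require balance of the cycles of length at most four.
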